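# The optimal exponent of extrapolated Schwarz algorithms for complementarity problems with an M-function bounded below by a symmetric M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Zeng proved that a multiplicative Schwarz algorithm for the nonlinear complementarity problem contracts in a weighted max-norm, by a factor $1-1/\kappa$ per sweep, when the increments of the M-function lie between two M-matrices. We determine how much extrapolation can gain when the lower matrix is symmetric. Affine examples with an inactive obstacle show that every method which combines Schwarz iterates with scalar coefficients needs order $\kappa^{3/5}\log(1/\varepsilon)$ sweeps to reduce the error by a factor $\varepsilon$. This holds even with exact local solves and a coarse space of prescribed dimension chosen before the right-hand side. Conversely, an extrapolation of fractional order, with a precomputed diagonal shift, attains the exponent $3/5$ up to factors logarithmic in $\kappa$, the dimension and the weights. It does so for the full nonlinear problem, for every feasible initial value and for arbitrary overlapping subdomains.

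2020 *Mathematics subject classification*: primary 90C33; secondary 65N55, 65B99.

*Keywords and phrases*: multiplicative Schwarz algorithm, M-function, complementarity problem, extrapolation, lower bound, numerical range.

## 1. Introduction

Two definitions are used throughout. Inequalities between vectors or matrices are entrywise.

**DEFINITION 1.1.** An *M-matrix* is an invertible matrix whose off-diagonal entries are nonpositive and whose inverse is nonnegative. A map $F$ is an *M-function* if $F_j$ is nonincreasing in $x_l$ for $l\ne j$, and $F(y)\ge F(z)$ implies $y\ge z$.

**DEFINITION 1.2.** Let $0<\theta<\pi/2$. A Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ is *$\theta$-sectorial* if, almost everywhere, its Jacobian $B$ satisfies $|\operatorname{Im}z^*Bz|\le\tan\theta\,\operatorname{Re}z^*Bz$ for all $z\in\mathbb C^n$. Equivalently,

$$|u^TBv-v^TBu|\le\tan\theta\,(u^TBu+v^TBv)\qquad(u,v\in\mathbb R^n).\tag{1.1}$$

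Sectorial maps are monotone, and they stay sectorial under mollification.

Let $K=\{x\in\mathbb R^n: x\ge\phi\}$. The nonlinear complementarity problem (NCP) for an M-function $F$ on $K$ asks for $x^*$ with

$$x^*\ge\phi,\qquad F(x^*)\ge0,\qquad (x^*-\phi)^TF(x^*)=0.\tag{1.2}$$

We allow $\phi_j=-\infty$, in which case the $j$th condition is $F_j(x^*)=0$. Following Jiang and Zeng [11], we assume that there are M-matrices $\dot A=(\dot a_{jl})$ and $A=(a_{jl})$ with

$$\dot A(y-z)\le F(y)-F(z)\le A(y-z)\qquad(y\ge z).\tag{1.3}$$

They showed that their multiplicative Schwarz algorithm (MSA) then contracts by a factor $\gamma<1$ per sweep in a weighted max-norm. With $\kappa=1/(1-\gamma)$, it reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ sweeps.

We ask how far extrapolation can lower the power of $\kappa$. Without a further assumption it cannot, as the shift examples for value iteration show [9]. Our additional assumption is

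$$\dot A=\dot A^T,\qquad a_{jl}\le\beta\dot a_{jl}\quad(j\ne l),\qquad\text{where }\beta=1-4\sin^2\theta,\quad 0<\theta\le\pi/6.\tag{1.4}$$

The main case is $\theta=\pi/6$. Then $\beta=0$, and (1.4) says only that $\dot A$ is symmetric. It covers, for example,

$$F_j(x)=\dot a_{jj}x_j+f_j(x_j)-\sum_{l\ne j}g_{jl}(x_l),$$

where $f_j$ is nondecreasing and Lipschitz and $g_{jl}$ has slopes in $[0,|\dot a_{jl}|]$. Such an $F$ is in general not a gradient. Put

$$\alpha=\frac{\pi}{2(\pi-\theta)},\qquad\text{so that }\alpha=\tfrac35\text{ for }\theta=\pi/6.\tag{1.5}$$

We prove that, under (1.3) and (1.4), $\alpha$ is the optimal power of $\kappa$ for the extrapolated Schwarz methods of Definition 2.3.

For $\theta=\pi/6$, Theorem 3.2 gives an affine problem without obstacle on which every such method has relative error at least

$$\frac12\left(\frac{\kappa^{3/5}-1}{\kappa^{3/5}+1}\right)^k$$

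after $k$ substeps. In the other direction, Theorem 5.4 gives one such method that needs $O(\kappa^\alpha\log(2\chi)\log(2\chi/\varepsilon))$ sweeps on every problem satisfying (1.3) and (1.4). The size parameter $\chi$ is defined in (2.3) and equals $\kappa n$ in the examples. The count excludes the computation of a diagonal shift, which involves neither $F$ nor $\phi$.

For gradients of convex functions the exponent $1/2$ is classical [10, 16], and momentum has been applied to Schwarz methods in that setting [18]. For general contractions no smaller exponent than $1$ is possible [17]. For linear systems, polynomial iterations are governed by conformal maps of sets containing the spectrum or numerical range [5, 7, 8]. The exponent (1.5) belonging to a corner of opening $2\theta$ comes from that theory. Spectral arguments also give local rates for smooth nonlinear problems [1]. Recent lower bounds for general matrix–vector algorithms [3, 6] place no sign conditions on the matrix.

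What is added here is the exact angle forced by (1.3) and (1.4), its realization by M-matrices, and a global nonlinear algorithm with the same exponent. The last rests on Theorem 5.3, which applies to variational inequalities with a map $G$ such that $G-\kappa^{-1}I$ is sectorial. We know of no earlier global result that attains the linear exponent for these maps.

The proof follows the multiplier approach to stability [12, 15, 19]. A related notion of phase for nonlinear systems, based on the Hilbert transform, appears in [4]. Solving shifted problems by an inner iteration is the device of [13], and our weights are of the kind used in fractional multistep methods [14].

By (1.3), $\dot A\le A$. We extend $F$ to $\mathbb R^n$ by $F(x)=F(x^+)+\dot A(x-x^+)$, where $x^+=\max(x,\phi)$. The extension still satisfies (1.3), so it is Lipschitz and $\dot A\le F'\le A$ almost everywhere. The following lemma explains the angle in (1.4).

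**LEMMA 1.3.** *Assume (1.3) and (1.4). If $E$ is diagonal and $(\dot A-E)y\ge0$ for some $y>0$, then $x\mapsto F(x)-Ex$ is $\theta$-sectorial.*

**PROOF.** After multiplying all matrices on both sides by $\operatorname{diag}(y)$, we may assume that $y=(1,\dots,1)^T$. Let $B=F'(x)-E$. Then $b_{jj}\ge\sum_{l\ne j}|\dot a_{jl}|$, and $b_{jl}=-t_{jl}|\dot a_{jl}|$ with $t_{jl}\in[\beta,1]$ for $j\neq l$. Since $\dot A$ is symmetric, $z^*Bz$ is a nonnegative number plus

$$\sum_{j<l}|\dot a_{jl}|\bigl(|z_j|^2+|z_l|^2-t_{jl}\bar z_jz_l-t_{lj}z_j\bar z_l\bigr).$$

It suffices to show that each bracket lies in the sector $|\arg|\le\theta$. By convexity we may take $t_{jl},t_{lj}\in\{\beta,1\}$. If the two are equal, the bracket is nonnegative. Otherwise it has the form $s-\zeta-\beta\bar\zeta$ with $|\zeta|\le s/2$. Since $1+\beta=2\cos2\theta$ and $1-\beta=4\sin^2\theta$,

$$(1+\beta)\sin\theta\operatorname{Re}\zeta+(1-\beta)\cos\theta\,|\operatorname{Im}\zeta|
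=2\sin\theta\,\bigl(\cos2\theta\operatorname{Re}\zeta+\sin2\theta\,|\operatorname{Im}\zeta|\bigr)\le s\sin\theta .$$

This is the required sector condition. □

Taking for $E$ a small positive multiple of $I$ shows that $F$ is strongly monotone. Hence (1.2) has exactly one solution.

Section 2 defines the methods, and Section 3 proves the lower bound. Section 4 establishes an inequality for sectorial maps, from which Section 5 derives the upper bound. The letters $c,C$ denote positive constants that depend only on $\theta$.

## 2. Extrapolated Schwarz iteration algorithms

Let the subdomains $S_1,\dots,S_m$ cover $\{1,\dots,n\}$, with or without overlap. Let $R_i$ be the restriction to $S_i$, and put $A_i=R_iAR_i^T$.

**ALGORITHM MSA** [11]. Substep $i$ maps $x\in K$ to the vector $x'$ that agrees with $x$ outside $S_i$ and whose restriction $R_ix'$ solves the linear complementarity problem with obstacle $R_i\phi$ and function

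$$v\mapsto A_i(v-R_ix)+R_iF(x).$$

A sweep consists of substeps $1,\dots,m$.

Put

$$B_i=R_i^TA_i^{-1}R_i\ge0,\qquad T_i=I-B_i\dot A,\qquad T=T_m\cdots T_1 .$$

The rows of $T_i$ indexed by $S_i$ form $A_i^{-1}(A_iR_i-R_i\dot A)$. The columns of $I-\dot AB_i$ indexed by $S_i$ form $(R_i^TA_i-\dot AR_i^T)A_i^{-1}$. The remaining rows and columns, respectively, are those of $I$. Therefore

$$T_i\ge0,\qquad I-\dot AB_i\ge0.\tag{2.1}$$

Fix $w>0$ with $\dot Aw>0$, and let $\|x\|_w=\max_j|x_j|/w_j$. Then $\gamma=\|T\|_w$ is less than $1$ (see [2] and [11, Section 4]), and we set $\kappa=1/(1-\gamma)$. The next lemma is the error bound of [11], in which $|\cdot|$ is the entrywise absolute value. We include a short proof.

**LEMMA 2.1.** *Under (1.3), substep $i$ satisfies $|x'-x^*|\le T_i|x-x^*|$. Hence a sweep reduces $\|x-x^*\|_w$ at least by the factor $\gamma$.*

**PROOF.** Let $f(x)=A_iR_ix-R_iF(x)$. Then $R_ix'$ and $R_ix^*$ solve the local problems with functions $A_iv-f(x)$ and $A_iv-f(x^*)$. Put $d=|R_i(x'-x^*)|$. In a row with $d_j>0$, the larger of the two solutions is off the obstacle, so its equation holds. In a row with $d_j=0$, we have $(A_id)_j\le0$. In both cases $(A_id)_j\le|f(x)-f(x^*)|_j$. Finally, $0\le f'\le A_iR_i-R_i\dot A$ and $A_i^{-1}\ge0$. □

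Define a diagonal matrix $D$ and a number $\chi\ge\kappa$ by

$$Dw=\tfrac12\dot A\bar w,\qquad \bar w=\sum_{k\ge0}T^kw,\tag{2.2}$$

$$\chi=\kappa\,\frac{w^T\dot Aw}{\min_jw_j(\dot Aw)_j}.\tag{2.3}$$

For $s\ge0$ and $y\in\mathbb R^n$, the *shifted problem* $(s,y)$ is the NCP for $F(x)+sD(x-y)$. It satisfies (1.3) with $\dot A+sD$ and $A+sD$, and MSA is applied to it with the matrix $A+sD$.

**LEMMA 2.2.** *Assume (1.3) and (1.4).*

1. *The diagonal of $D$ is positive, and $F-\kappa^{-1}D$ is $\theta$-sectorial.*
2. *The largest and smallest values of $x^TDx/\|x\|_w^2$ over $x\neq0$ have ratio at most $\chi$.*
3. *On every shifted problem $(1,y)$, a sweep reduces the error in $\|\cdot\|_w$ at least by the factor $3/4$.*

**PROOF.** Since $\dot AT_i=(I-\dot AB_i)\dot A$, (2.1) gives $\dot AT^kw\ge0$. Hence $2Dw\ge\dot Aw>0$. Also $w\le\bar w\le\kappa w$, so $\dot A\bar w=2Dw\ge\kappa^{-1}D\bar w$. Lemma 1.3 now gives (1).

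The quotient in (2) is at least $\frac12\min_jw_j(\dot Aw)_j$. It is at most $w^TDw=\frac12\bar w^T\dot Aw\le\frac\kappa2w^T\dot Aw$.

For (3), let $W_i=T_m\cdots T_{i+1}B_i\ge0$ and $W=\sum_iW_i$. Telescoping gives $I-T=W\dot A$, so

$$WDw=w/2.\tag{2.4}$$

Let primes denote the corresponding matrices for $A+D$ and $\dot A+D$. Set $v^0=0$ and

$$v^i=v^{i-1}+B_i'\bigl(Dw-(\dot A+D)v^{i-1}\bigr),$$

so that $v^m=W'Dw$. By (2.1) for the shifted matrices, the residuals in parentheses are nonnegative. Thus $0\le v^1\le\dots\le v^m$. The recursion can also be written $v^i=T_iv^{i-1}+B_iD(w-v^i)$, whence

$$v^m=\sum_iW_iD(w-v^i).$$

By (2.4) this first gives $v^i\le v^m\le w/2$, and then $v^m\ge w/4$. Consequently

$$(I-T')w=W'(\dot A+D)w\ge v^m\ge w/4 .$$

Apply Lemma 2.1 to the shifted problem. □

**DEFINITION 2.3.** Let $V_0\subset\mathbb R^n$ be a subspace, called the coarse space. An *extrapolated Schwarz method* starts from $u^0=x^0$. Given $u^0,\dots,u^{k-1}$, let $\mathcal A_{k-1}$ be the sum of their affine hull and $V_0$. The method chooses $x\in\mathcal A_{k-1}\cap K$, $y\in\mathcal A_{k-1}$, $s\ge0$ and an index $i$. It obtains $u^k$ by applying substep $i$ for the shifted problem $(s,y)$ to $x$. After $k$ substeps it may return any point of $\mathcal A_k$.

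The choices are unrestricted and may even depend on $x^*$. Already with $s=0$, the definition includes MSA in any order, additive and over-relaxed versions, and their Chebyshev, GMRES and Anderson accelerations, as long as substeps start in $K$.

The method that attains the optimal exponent has $V_0=\{0\}$. Let $N\ge1$ be the constant, depending only on $\theta$, that is fixed in Lemma 5.1. Put

$$\lambda=\frac{(2\kappa)^{-\alpha}}{(N+1)^2},\qquad\rho=e^{-(N+1)\lambda},\qquad
\sigma(z)=\left(\frac{(N+1)(1-\rho z)}{1+N(1-\rho z)}\right)^{1/\alpha},\tag{2.5}$$

$$\nu=\sigma(1),\qquad a(z)=\sum_{j\ge1}a_jz^j=\frac{1-\sigma(z)}{1-\nu}.\tag{2.6}$$

For $|z|<1/\rho$, the fraction in (2.5) has positive real part and modulus at most $2$, and we take its principal power. Using $1<1/\alpha<2$ and $1-\rho\le(N+1)\lambda$, we obtain

$$\lambda\le\tfrac14,\qquad0<\nu\le\frac1{2\kappa},\qquad\sum_{j\ge1}a_j=1,\qquad|a(z)|\le10\quad(|z|<1/\rho).\tag{2.7}$$

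**ALGORITHM FSA** (Fractionally extrapolated Schwarz algorithm). Choose $x^0\in K$ and an integer $L$, and put $x^t=x^0$ for $t<0$. For $t=1,2,\dots$, perform two steps.

(Extrapolation): form

$$y^t=\sum_{j\ge1}a_jx^{t-j}.\tag{2.8}$$

(Sweeps): starting from $x^{t-1}$, apply $L$ sweeps of MSA to the shifted problem $(1,y^t)$, and call the result $x^t$.

**REMARK 2.4.** We count sweeps only, and not the vector operations in (2.8) or the computation of $D$. In general, finding $D$ takes one linear solve with $I-T$. For disjoint subdomains no solve is needed: $2Dw=W^{-1}w$, and $W^{-1}$ is the block lower triangular matrix with diagonal blocks $A_i$ and the blocks of $\dot A$ below them.

## 3. Lower bound

In this section $0<\gamma<1$, and

$$q=\frac{1-h}{1+h},\qquad h=\left(\frac{1-\gamma}{1-\beta\gamma}\right)^{\alpha}.\tag{3.1}$$

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(1)=1$. Put

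$$\zeta=\tfrac12\bigl(e^{2\mathrm i\theta}+\beta e^{-2\mathrm i\theta}\bigr)=1-(1-\beta)\cos\theta\,e^{-\mathrm i\theta},$$

and let $\Delta$ be the closed triangle with vertices $\gamma$, $\beta\gamma$ and $\gamma\zeta$. Its angle is $\theta$ at $\gamma$ and $\pi/2-\theta$ at $\beta\gamma$. The first lemma is an application of the Bernstein–Walsh argument.

**LEMMA 3.1.** *For $k\ge1$ there are $z_0,\dots,z_k\in\Delta$ such that $\max_j|p(z_j)|\ge q^k/\sqrt2$ for every $p\in\mathcal P_k$.*

**PROOF.** Let $\Lambda$ be the closed lens bounded by the two circular arcs from $\beta\gamma$ to $\gamma$ that meet the segment $[\beta\gamma,\gamma]$ at angle $\theta$. Its upper half lies in $\Delta$. The map $z\mapsto(z-\gamma)/(z-\beta\gamma)$ takes the exterior of $\Lambda$ onto the sector $|\arg|<\pi-\theta$. Hence

$$\Psi(z)=\frac{1-u(z)}{1+u(z)},\qquad u(z)=\left(\frac{z-\gamma}{z-\beta\gamma}\right)^\alpha,$$

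takes it onto the unit disc, with $\Psi(\infty)=0$ and $\Psi(1)=q$. The maximum principle for $p\Psi^k$ gives $\max_\Lambda|p|\ge q^k$. Since $p$ is real, $\max_\Delta|p|\ge q^k$.

The closed convex sets $\{p\in\mathcal P_k:|p(z)|\le q^k/\sqrt2\}$, $z\in\Delta$, therefore have empty intersection. Those belonging to $k+1$ distinct points have bounded intersection, so by compactness some finite subfamily has empty intersection. As $\mathcal P_k$ has dimension $k$, Helly's theorem gives $k+1$ of the sets with empty intersection. □

**THEOREM 3.2.** *Let $0<\theta\le\pi/6$, and let $\ell$ be a positive integer such that $\ell\theta/\pi$ is an integer. Let $0<\gamma<1$, $k\ge1$, $n_0\ge0$ and $n=2\ell(k+1)(2n_0+1)$. There are $n\times n$ M-matrices $\dot A\le A$ satisfying (1.4), and two disjoint subdomains, with the following properties.*

1. *For $w=(1,\dots,1)^T$ we have $\dot Aw>0$, $\|T\|_w=\gamma$ and $\chi=\kappa n$.*
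2. *For every coarse space of dimension at most $n_0$ there is $x^*\neq0$ such that, for $F(x)=A(x-x^*)$, $\phi=-\infty$ and $x^0=0$, every point $x$ returned by an extrapolated Schwarz method after $k$ substeps satisfies*

$$\|x-x^*\|_w\ge\tfrac12q^k\,\|x^0-x^*\|_w .$$

**PROOF.** Let $S$ be the cyclic shift on $\mathbb R^\ell$, given by $(Sv)_l=v_{l+1}$. Write each point of Lemma 3.1 as $z_j=\gamma(t_1+\beta t_2+\zeta t_3)$, where $t_1,t_2,t_3\ge0$ have sum $1$. Put

$$Q_j=\gamma\Bigl((t_1+\beta t_2)I+\tfrac{t_3}2(S+\beta S^{-1})\Bigr),\qquad
P_j=\gamma\Bigl((t_1+t_2)I+\tfrac{t_3}2(S+S^{-1})\Bigr).$$

Let $Q$ and $P$ be block diagonal, with $2n_0+1$ copies of each $Q_j$ and $P_j$, respectively. Then $0\le\beta P\le Q\le P$, and $P$ is symmetric with all row sums equal to $\gamma$. Hence

$$A=\begin{pmatrix}I&-Q\\-Q&I\end{pmatrix},\qquad\dot A=\begin{pmatrix}I&-P\\-P&I\end{pmatrix}$$

are M-matrices satisfying (1.4). Take the two halves of the index set as subdomains. We have $\dot Aw=(1-\gamma)w$, and $Tw$ equals $\gamma$ on the first half and $\gamma^2$ on the second. This proves (1). Moreover, $T$ and $\dot A$ preserve the vectors that are constant on each half. So $D$ is a scalar $d_i$ on half $i$.

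For $v\in\mathbb R^\ell$, call $\frac2\ell\sum_lv_le^{-2\mathrm il\theta}$ the *amplitude* of $v$. Because $e^{2\mathrm i\theta}$ is an $\ell$th root of unity and $e^{4\mathrm i\theta}\ne1$, it has three properties:

- its modulus is at most $\sqrt2\,\|v\|_\infty$;
- the vector with entries $\operatorname{Re}(be^{2\mathrm il\theta})$ has amplitude $b$;
- applying $Q_j$ multiplies the amplitude by $z_j$.

For $e\in\mathbb R^n$, let $\Phi_{ij}e\in\mathbb C^{2n_0+1}$ list the amplitudes of $e$ on the copies of block $j$ in half $i$. Let $U_j$ be the complex span of $\Phi_{1j}V_0$ and $\Phi_{2j}V_0$. Since $\dim U_j\le2n_0$, there is $b_j\in\mathbb C^{2n_0+1}$ with

$$\|b_j\|_\infty=\operatorname{dist}_\infty(b_j,U_j)=1.$$

Choose $e^0$ with $\|e^0\|_\infty\le1$ and $\Phi_{ij}e^0=b_j$ for all $i,j$, and set $x^*=-e^0$.

Let $\mathcal E_t$ consist of the vectors $e$ for which there are $p_1,p_2\in\mathcal P_t$ with

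$$\Phi_{ij}e\in p_i(z_j)b_j+U_j\qquad\text{for all }i,j.$$

These sets are affine, increase with $t$, and are invariant under adding elements of $V_0$. Also $x^0-x^*\in\mathcal E_0$. Substep $1$ for the shifted problem $(s,y)$ leaves the second half of $x$ unchanged and gives

$$R_1(x'-x^*)=\frac{QR_2(x-x^*)+sd_1R_1(y-x^*)}{1+sd_1}.$$

If $x-x^*$ and $y-x^*$ belong to $\mathcal E_t$, it follows that $x'-x^*\in\mathcal E_{t+1}$. The same holds for substep $2$. By induction, every $x\in\mathcal A_k$ has $x-x^*\in\mathcal E_k$. Therefore

$$\sqrt2\,\|x-x^*\|_\infty\ge\max_j\|\Phi_{1j}(x-x^*)\|_\infty\ge\max_j|p_1(z_j)|\ge q^k/\sqrt2 .\qquad□$$

**REMARK 3.3.** For $\kappa\ge2$, (3.1) gives $\log(1/q)\le C\kappa^{-\alpha}$. Thus at least $c\kappa^\alpha\log(1/(2\varepsilon))$ substeps are needed in the worst case, and here a sweep is two substeps. If $\theta/\pi$ is irrational, apply the theorem to rational multiples $\theta'<\theta$ of $\pi$. Condition (1.4) for $\theta'$ implies (1.4) for $\theta$, so again no exponent below $\alpha$ is possible.

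Any given run is unchanged if $\phi=-\infty$ is replaced by a sufficiently low finite obstacle. The theorem makes no claim about algorithms outside Definition 2.3, such as those that factorize $A$ or change the subdomains.

## 4. An inequality for sectorial maps

In this section, and in Section 5 up to Theorem 5.3, $\theta$ may be any angle in $(0,\pi/2)$ and $|\cdot|$ is the Euclidean norm. Let $0<\lambda\le1/4$, and put

$$M(\omega)=\sqrt{\omega^2+\lambda^2/\sin^2\theta}+\mathrm i\omega\cot\theta .$$

Then

$$|\arg M|\le\pi/2-\theta,\qquad|M|^2=(\lambda^2+\omega^2)/\sin^2\theta.\tag{4.1}$$

We use the Fourier transform $\hat\xi(\omega)=\int\xi(u)e^{-\mathrm i\omega u}\,du$, and write $\mathcal M$ for the operator with symbol $M$. It maps real functions to real functions.

The next lemma takes the place of an energy function. The idea is to fill a path in $\mathbb R^n$ with a surface and to apply (1.1) to the two tangent vectors of that surface.

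**LEMMA 4.1.** *Let $G$ be $\theta$-sectorial with $G(0)=0$, and put $(\mathcal G\xi)(u)=e^{\lambda u}G(e^{-\lambda u}\xi(u))$. Then*

$$\bigl\langle\mathcal G\eta,\ \mathcal M(I+\mathcal M)^{-1}\eta\bigr\rangle_{L^2}\ge0\qquad\text{for all }\eta\in L^2(\mathbb R;\mathbb R^n).$$

**PROOF.** The operator $\mathcal G$ is Lipschitz and monotone on $L^2$. We first show that

$$\langle\mathcal G\xi,\mathcal M\xi\rangle_{L^2}\ge0\qquad(\xi\in H^1).\tag{4.2}$$

By density we may take $\xi$ to be a Schwartz function. By mollifying $G$, subtracting the value at $0$ and using dominated convergence, we may take $G$ to be smooth.

Let $b=\cot\theta$ and $\tau(\omega)=\lambda b+\operatorname{Re}M(\omega)$. For $v\ge0$, define $\Xi(\cdot,v)$ by $\hat\Xi(\omega,v)=e^{-\tau(\omega)v}\hat\xi(\omega)$, and put $X(u,v)=e^{-\lambda u}\Xi(u,v)$. Since $\tau^2-2\lambda b\tau=\omega^2+\lambda^2$,

$$X_{uu}+X_{vv}+2\lambda(X_u+bX_v)=0.\tag{4.3}$$

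Consider the plane vector field with components

$$U=e^{2\lambda u}G(X)^T(X_u+bX_v),\qquad V=e^{2\lambda u}G(X)^T(X_v-bX_u).$$

With $B=G'(X)$, (4.3) and (1.1) give

$$U_u+V_v=e^{2\lambda u}\bigl(X_u^TBX_u+X_v^TBX_v+b\,(X_v^TBX_u-X_u^TBX_v)\bigr)\ge0 .$$

Both $U$ and $V$ are $O(|\Xi|^2+|\nabla\Xi|^2)$. Since $\tau\ge\lambda$ and $|\tau'|\le1$, the functions $\Xi$ and $\nabla\Xi$ are $O(e^{-\lambda v/2}/(1+|u|))$. The divergence theorem on large rectangles therefore yields $-\int V(u,0)\,du\ge0$. On the line $v=0$,

$$-V=(\mathcal G\xi)^T\bigl(b\,\Xi_u-\lambda b\,\Xi-\Xi_v\bigr)=(\mathcal G\xi)^T\mathcal M\xi .$$

This proves (4.2).

Now let $\xi=(I+\mathcal M)^{-1}\eta\in H^1$, so that $\eta-\xi=\mathcal M\xi$. Monotonicity gives

$$\langle\mathcal G\eta,\eta-\xi\rangle\ge\langle\mathcal G\xi,\eta-\xi\rangle=\langle\mathcal G\xi,\mathcal M\xi\rangle\ge0.\qquad□$$

Lemma 4.1 applies to discontinuous paths, so we can pass to sequences without a discretization error. For $e=(e_t)_{t\in\mathbb Z}$, put

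$$\|e\|^2=\sum_t\exp(2\lambda t)\,|e_t|^2,\qquad\hat e(\omega)=\sum_te_t\exp((\lambda-\mathrm i\omega)t),$$

and let $\ell^2_\lambda$ be the space of sequences with $\|e\|<\infty$. Define

$$\psi(\omega)=\int_0^1e^{(\lambda-\mathrm i\omega)u}\,du,\qquad
H(\omega)=\sum_{j\in\mathbb Z}\Bigl(|\psi|^2\frac M{1+M}\Bigr)(\omega+2\pi j).$$

By Parseval's identity, $|H|\le\int_0^1e^{2\lambda u}\,du\le2$. Thus

$$[g,e]=\frac1{2\pi}\operatorname{Re}\int_{-\pi}^{\pi}H(\omega)\,\hat g(\omega)^*\hat e(\omega)\,d\omega$$

is a real bilinear form with $|[g,e]|\le2\|g\|\|e\|$. We write $\mathcal N_K(x)$ for the normal cone of $K$ at $x$.

**LEMMA 4.2.** *Let $G$ be $\theta$-sectorial, let $K$ be closed and convex, and suppose that $0\in(G+\mathcal N_K)(x^*)$. If $e,g\in\ell^2_\lambda$ and $g_t\in(G+\mathcal N_K)(x^*+e_t)$ for all $t$, then $[g,e]\ge0$.*

**PROOF.** Write $g=g'+g''$, where $g'_t=G(x^*+e_t)-G(x^*)$. Both parts belong to $\ell^2_\lambda$. Apply Lemma 4.1 to the map $G(x^*+\cdot)-G(x^*)$ and the function $\eta(u)=\exp(\lambda u)\,e_{\lfloor u\rfloor}$. The transforms of $\eta$ and $\mathcal G\eta$ are $\psi\hat e$ and $\psi\widehat{g'}$. Plancherel's theorem and periodicity give $[g',e]\ge0$.

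Next, $g''_t=n_t-n^*$ with $n_t\in\mathcal N_K(x^*+e_t)$ and $n^*=-G(x^*)\in\mathcal N_K(x^*)$. For $\epsilon>0$, the gradient of the convex function $\operatorname{dist}(\cdot,K)^2/(2\epsilon)$ is Lipschitz and has a symmetric positive semidefinite Jacobian almost everywhere. It is therefore $\theta$-sectorial. Its values at $x^*+e_t+\epsilon n_t$ and $x^*+\epsilon n^*$ are $n_t$ and $n^*$. The first paragraph, applied to this gradient, gives $[g'',e+\epsilon g'']\ge0$. Let $\epsilon\to0$. □

**LEMMA 4.3.** *For $0<\omega\le\pi$, put $Y=\lambda/\omega+\omega$. Then $\operatorname{Re}H(\omega)\ge c\lambda$, and*

$$0\le\frac\pi2-\theta-\arg H(\omega)\le\min\Bigl(\pi-2\theta,\ \frac{3\pi Y}{\sin\theta}\Bigr).$$

**PROOF.** By (4.1), $M/(1+M)=(1+1/M)^{-1}$ has modulus at most $1$ and lies in the sector $|\arg|\le\pi/2-\theta$. Hence $H$ lies in that sector too. We have

$$|\psi(\omega)|^2=\frac{(e^\lambda-1)^2+4e^\lambda\sin^2(\omega/2)}{\lambda^2+\omega^2}\ge\frac4{\pi^2}.$$

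Since $|M|\ge\lambda$, the term $j=0$ alone gives $\operatorname{Re}H\ge c\lambda$.

The numerator above is $2\pi$-periodic, and $\sum_{j\ne0}(\omega+2\pi j)^{-2}\le1/4$. Therefore

$$\Bigl|\frac H{|\psi|^2}-M\Bigr|\le|M|^2+\frac{\lambda^2+\omega^2}4 .$$

Let $M_0=\omega(1+\mathrm i\cot\theta)$, which has argument $\pi/2-\theta$ and modulus $\omega/\sin\theta$. Since $|M-M_0|\le\lambda/\sin\theta$,

$$\Bigl|\frac H{|\psi|^2M_0}-1\Bigr|\le\frac\lambda\omega+\frac Y{\sin\theta}+\frac Y4\le\frac{3Y}{\sin\theta}.$$

It remains to use $|\arg z|\le\pi|z-1|$, which holds for every $z\ne0$. □

## 5. Weighted max-norm bound

We now use the parameters (2.5) and (2.6), for any $\kappa\ge1$.

**LEMMA 5.1.** *There is $N\ge1$, depending only on $\theta$, such that for all real $\omega$ and all $s\in[0,1]$,*

$$\operatorname{Re}\Bigl(H(\omega)\,\overline{\bigl(1-s+s\,\sigma(e^{\lambda-\mathrm i\omega})\bigr)}\Bigr)\ge c\lambda^4.$$

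**PROOF.** The left side is affine in $s$, and Lemma 4.3 handles $s=0$. So let $s=1$. By periodicity, conjugation and continuity we may assume that $0<\omega<\pi$.

Put $r=e^{-N\lambda}$ and $u=1-re^{-\mathrm i\omega}$. Then $\arg\sigma=\varphi/\alpha$, where $\varphi=\arg(u+N|u|^2)\in(0,\pi/2)$. Moreover,

$$\cot\varphi=\frac{\operatorname{Re}u+N|u|^2}{r\sin\omega}\ge\frac{1-r}{r\omega}+2N\tan\frac\omega2\ge NY .$$

Since $\pi/(2\alpha)=\pi-\theta$, this gives

$$0\le\arg\sigma\le\pi-\theta-\alpha^{-1}\arctan(NY).$$

Let $Y_0=(\pi-2\theta)\sin\theta/(3\pi)$. Fix $N$ so large that $\alpha^{-1}\arctan(NY_0)\ge\pi-3\theta/2$, which is possible because the left side tends to $\pi-\theta$. With $Z=\min(1,Y/Y_0)$, concavity of $\arctan$ gives

$$\alpha^{-1}\arctan(NY)\ge(\pi-3\theta/2)Z.$$

Lemma 4.3 says that $0\le\pi/2-\theta-\arg H\le(\pi-2\theta)Z$. Combining these bounds,

$$-\frac\pi2+\theta\le\arg\sigma-\arg H\le\frac\pi2-\frac\theta2Z .$$

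As $Y\ge2\sqrt\lambda\ge\lambda$, the cosine of this angle is at least $c\lambda$. Finally, $|H|\ge c\lambda$ and $|\sigma|\ge(|u|/2)^{1/\alpha}\ge(\lambda/4)^2$. □

Let $K$ be a nonempty closed convex set, and suppose that $G-\kappa^{-1}I$ is $\theta$-sectorial. Then $G$ is strongly monotone, so $0\in(G+\mathcal N_K)(x^*)$ has exactly one solution. The resolvent $J=(I+G+\mathcal N_K)^{-1}$ is nonexpansive and fixes $x^*$.

The sequences measured in $\ell^2_\lambda$ below vanish for $t\le0$, and $\|e\|_k$ denotes the norm of $e$ truncated to $t\le k$. By (2.7), convolution with $(a_j)$ satisfies $\|a*e\|_k\le10\|e\|_k$. The next proof uses the continuation argument of Megretski and Rantzer [15].

**LEMMA 5.2.** *There is $\Gamma=C\kappa^4\ge1$ such that, for every sequence $d$ and every $k$, the recursion*

$$x^*+e_t=J\bigl(x^*+d_t+(a*e)_t\bigr)\qquad(t\ge1)$$

*satisfies $\|e\|_k\le\Gamma\|d\|_k$.*

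**PROOF.** Replace $a$ by $sa$, where $0\le s\le1$. Call $s$ *admissible* if $d\in\ell^2_\lambda$ always gives $e\in\ell^2_\lambda$. Since $J$ is nonexpansive, $s=0$ is admissible.

Let $s$ be admissible and $d\in\ell^2_\lambda$. By the definition of $J$, the sequence

$$g=(1-\nu)(d+s\,a*e-e)-\nu e$$

satisfies $g_t\in(\tilde G+\mathcal N_K)(x^*+e_t)$ for all $t$, where $\tilde G(x)=(1-\nu)G(x)-\nu(x-x^*)$. The map $\tilde G$ is $\theta$-sectorial, because $\nu\le(1-\nu)/\kappa$. By (2.6),

$$\hat g=(1-\nu)\hat d-\bigl(1-s+s\,\sigma(e^{\lambda-\mathrm i\omega})\bigr)\hat e .$$

Lemmas 4.2 and 5.1 give

$$c\lambda^4\|e\|^2\le(1-\nu)[d,e]\le2\|d\|\|e\|.$$

Since $\lambda\ge c/\kappa$, we obtain $\|e\|\le\Gamma\|d\|$ with $\Gamma=C\kappa^4$ independent of $s$. The terms $e_1,\dots,e_k$ depend only on $d_1,\dots,d_k$. Hence $\|e\|_k\le\Gamma\|d\|_k$ for every $d$.

Suppose now that $s'\in[0,1]$ and $|s'-s|\le1/(20\Gamma)$. The solution for $s'$ with input $d$ is the solution for $s$ with input $d+(s'-s)\,a*e$. Therefore $\|e\|_k\le\Gamma\|d\|+\frac12\|e\|_k$ for all $k$, and $s'$ is admissible. Finitely many such steps reach $s=1$. □

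**THEOREM 5.3.** *Let $0<\theta<\pi/2$ and $\kappa\ge1$. Let $G-\kappa^{-1}I$ be $\theta$-sectorial, and let $K$ be nonempty, closed and convex. There is $\delta=c\kappa^{-4}$ with the following property. Suppose that $x^t=x^0$ for $t<0$, that $y^t$ is given by (2.8), and that*

$$|x^t-J(y^t)|\le\delta\,|x^{t-1}-J(y^t)|\qquad(t\ge1).\tag{5.1}$$

*Then*

$$|x^t-x^*|\le C\kappa^5\exp(-ct/\kappa^{\alpha})\,|x^0-x^*|.$$

**PROOF.** Take $\delta=1/(120\Gamma)$. For $t\ge1$, put $e_t=J(y^t)-x^*$ and $r_t=x^t-J(y^t)$. Let $\epsilon_0=|x^0-x^*|$. Then $e$ satisfies the recursion of Lemma 5.2 with

$$d=d^0+a*r,\qquad d^0_t=\Bigl(\sum_{j\ge t}a_j\Bigr)(x^0-x^*).$$

The scalar coefficients of $d^0$ have generating function $z(1-a(z))/(1-z)$, whose modulus on $|z|=e^\lambda$ is at most $22/\lambda$. Hence

$$\|e\|_k\le\Gamma\bigl(22\epsilon_0/\lambda+10\|r\|_k\bigr).$$

By (5.1) and $e^\lambda\le2$,

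$$\|r\|_k\le\delta\bigl(2\epsilon_0+3\|e\|_k+2\|r\|_k\bigr),$$

so $\|r\|_k\le6\delta(\epsilon_0+\|e\|_k)$. Substitution gives $\|e\|_k\le(44\Gamma/\lambda+1)\epsilon_0$. Thus

$$\exp(\lambda t)\,|x^t-x^*|\le\|e\|_t+\|r\|_t\le C\kappa^5\epsilon_0 ,$$

and $\lambda=c\kappa^{-\alpha}$ by (2.5). □

We can now return to the complementarity problem.

**THEOREM 5.4.** *Let $F$ satisfy (1.3) and (1.4). Let the subdomains, the obstacle and $x^0\in K$ be arbitrary. Algorithm FSA with $L=\lceil C\log(2\chi)\rceil$ satisfies*

$$\|x^t-x^*\|_w\le C\chi^6\exp(-ct/\kappa^\alpha)\,\|x^0-x^*\|_w .$$

*It therefore reduces the error by a factor $\varepsilon\in(0,1)$ within*

$$O\bigl(\kappa^\alpha\log(2\chi)\log(2\chi/\varepsilon)\bigr)$$

*sweeps. In particular, if (1.3) holds with $\dot A$ symmetric, this is true with $\alpha=3/5$ and absolute constants.*

**PROOF.** Use the variable $\xi=D^{1/2}x$, the set $D^{1/2}K$ and the map $G(\xi)=D^{-1/2}F(D^{-1/2}\xi)$. By Lemma 2.2(1), $G-\kappa^{-1}I$ is $\theta$-sectorial. In the original variables, the resolvent sends $y$ to the solution of the shifted problem $(1,y)$.

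By Lemma 2.2(2) and (3), $L$ sweeps reduce the distance to that solution, in the norm $(x^TDx)^{1/2}$, at least by the factor $\sqrt\chi\,(3/4)^L$. Since $\chi\ge\kappa$, this factor is at most $\delta$ when the constant in $L$ is large enough. So (5.1) holds and Theorem 5.3 applies. Returning to $\|\cdot\|_w$ costs a further factor of at most $\sqrt\chi$. □

In Theorem 3.2 with $\theta=\pi/6$, $\ell=6$ and $n_0=0$, we have $\chi=12(k+1)\kappa$. The two bounds therefore differ only by factors polynomial in $\log\kappa$ and $\log\log(1/\varepsilon)$.
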